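\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{preexample}{Example}[section]
\newenvironment{example}{\begin{preexample}\rm}{\end{preexample}}
\newenvironment{dem}{{\bf Proof:}}{\qquad \hspace*{\fill} $\Box$\medskip}

\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}

\title{Closed Form Solutions for Affine Control Systems on Lie Groups}
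\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the solutions of affine control systems on connected, finite dimensional Lie groups, without assuming that the linear vector fields commute. For a constant control, each solution is its initial point times three exponentials whose exponents are explicit exponential polynomials in time. Two exponentials of this kind do not always suffice. For controls that vary in time, we decide when a formula by quadratures exists. If the last term of the derived series of the Lie algebra of the system vanishes at the initial point, five exponentials computed by quadratures give the solution for all times and every locally integrable control. Otherwise the solution cannot be obtained by quadratures, for almost every polynomial control of sufficiently high degree.
\end{abstract}

\section{Introduction}

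Let $G$ be a connected, finite dimensional real Lie group with Lie algebra $\fg$. We consider the affine system
\[
	\Sigma\colon\ \frac{dg}{dt}=\sum_{j=0}^{m}u_j(t)F_j(g),\qquad F_j=\XC_j+Y_j,\qquad u_0=1.
\]
Here each $Y_j$ is right invariant, each $\XC_j$ is linear, that is, its flow consists of automorphisms, and the control $u=(u_1,\ldots,u_m)$ is locally integrable. We write $\phi_t(g,u)$ for the solution starting at $g$, and $Y_u=\sum_{j=0}^m u_jY_j$, with the same convention for other families indexed by $j=0,\ldots,m$.

Ayala, Da Silva and Ferreira showed in \cite{ADF} that, for piecewise constant controls, $\phi_t(g,u)$ is the product of $\phi_t(e,u)$ and a solution of the associated bilinear system. Oliveira, Santana and Stelmastchuk, building on \cite{CM} and \cite{OSS1}, gave an expression for $\phi_t(e,u)$. Their main result \cite[Theorem 2.4]{OSS} says that if $[\XC_i,\XC_j]=0$ for all $i,j$ and $u$ is constant, then
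\begin{equation}\label{limit}
	\phi_t(e,u)=\lim_{n\to\infty}\prod_{i=0}^{n-1}\varphi_{it/n}\Big(\exp\frac tn Y_u\Big),
\end{equation}
where $\varphi_t$ is the flow of $\XC_u$. They evaluate the limit when, in addition, the derivations of the $\XC_j$ are inner \cite[Theorem 3.1]{OSS}.

Our first goal is a finite formula that needs neither commutativity nor inner derivations. In Theorem \ref{three} we prove that, for every affine system and every constant control,
\[
	\phi_t(g,u)=g\exp(Z(t))\exp(t(X+Y))\exp(-tX).
\]
The elements $X,Y\in\fg$ are found by linear algebra, and $Z$ is an explicit exponential polynomial with values in the nilradical. This evaluates (\ref{limit}) on every $G$. By Theorem \ref{sharp}, the number three is optimal for exponents that are exponential polynomials.

Our second goal is to find out how far such formulas extend to nonconstant controls. Let $\LC$ be the Lie algebra generated by $F_0,\ldots,F_m$, and $\LC^\infty$ the last term of its derived series. If $\LC^\infty$ vanishes at $g$, Theorem \ref{five} gives $\phi_t(g,u)$ by finitely many quadratures for every control. Our main result, Theorem \ref{main}, is the converse in a strong form. For almost every polynomial control of sufficiently high degree, no solution starting outside the zero set of $\LC^\infty$ is given by quadratures, in the sense of Liouville. The degree needed depends on the system and can be arbitrarily large (Example \ref{degree}).

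That solvable Lie algebras lead to quadratures is classical. See Wei and Norman \cite{WN}, Krener \cite{Krener}, and Cari\~nena, Clemente-Gallardo and Ramos \cite{CCR}, where one also finds the method of reducing a system by a solution in a quotient. Our formulas combine that method with the expansion of Magnus \cite{Magnus}. The converse is the harder part. Differential Galois theory \cite{PS} relates quadratures to the Galois group of a single equation, but this group can be much smaller than the group generated by the coefficients. The closest result we know is due to Mitschi and Singer \cite{MS}, who realize each connected semisimple group as the Galois group of $y'=(A_0+tA_1)y$ for a specially chosen pair $A_0,A_1$. The variation of Galois groups in families was studied by Singer \cite{Singer}. In our problem the matrices are prescribed and only the control is free. As a by-product, we realize a semisimple group with any prescribed generators of its Lie algebra (Corollary \ref{galois}).

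Section 2 deals with constant controls. Section 3 gives the formula for arbitrary controls in the solvable case. In Section 4 we study polynomial controls and prove the converse.

\section{Solution for Constant Controls}

We identify $\fg$ with $T_eG$, with the bracket for which $\Ad(\exp X)=e^{\ad X}$. Translations of tangent vectors are written as products, so that $Y_j(g)=Y_jg$. A linear vector field $\XC$ with flow $\varphi_t$ has a derivation $D$, defined by $d(\varphi_t)_e=e^{tD}$. For instance, $g\mapsto Xg-gX$ has derivation $\ad X$. We denote by $D_j$ the derivation of $\XC_j$. The affine vector fields $F=\XC+Y$ form a finite dimensional Lie algebra of complete vector fields, and the flow $\phi_t$ of $F$ satisfies $\phi_t(g)=\phi_t(e)\varphi_t(g)$ (see \cite{ADF}). Differentiating $\varphi_t(gh)=\varphi_t(g)\varphi_t(h)$ gives
\begin{equation}\label{leibniz}
	F(gh)=F(g)h+g\XC(h).
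\end{equation}
So the pull-back of $F_j$ under left translation by $g$ is the affine field with linear part $\XC_j$ and invariant part $g^{-1}F_j(g)\in\fg$. This lets us move any initial point to $e$.

Let $\fn$ be the nilradical of $\fg$. We need the following known fact.

\begin{proposition}\label{inner}
	For each derivation $D$ of $\fg$ there is $X\in\fg$ such that $(D-\ad X)\fg\subset\fn$.
\end{proposition}
\begin{dem}
	Take a Levi decomposition $\fg=\fs\oplus\mathfrak r$. The restriction of $D$ to $\fs$ is a cocycle with values in $\fg$. By Whitehead's lemma it agrees on $\fs$ with some $\ad X$. The derivation $D-\ad X$, like every derivation, maps the radical $\mathfrak r$ into $\fn$ \cite[Chapter III]{Jacobson}.
\end{dem}

We fix such an element $X_j$ for each $D_j$. Then $D_j$ and $\ad X_j$ preserve $\fn$ and induce the same map on $\fg/\fn$.

Next we recall the Magnus expansion \cite{Magnus}, in the explicit form of Strichartz \cite{Strichartz}. Let $\xi$ be a locally integrable curve in a nilpotent subalgebra of class $c$. The solution of $\dot k=\xi k$, $k(0)=e$, is $k(t)=\exp\Omega[\xi](t)$ for all $t$, where
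\begin{equation}\label{magnus}
	\Omega[\xi](t)=\sum_{i=1}^{c}\sum_{\sigma\in S_i}\frac{(-1)^{d(\sigma)}}{i^2\binom{i-1}{d(\sigma)}}
	\int_0^t\!ds_1\cdots\int_0^{s_{i-1}}\!ds_i\,
	[\cdots[\xi(s_{\sigma(1)}),\xi(s_{\sigma(2)})],\ldots,\xi(s_{\sigma(i)})]
\end{equation}
and $d(\sigma)$ is the number of descents of $\sigma$. An {\it exponential polynomial} is a function whose coordinates are linear combinations of functions $t^ke^{\lambda t}$, with $k\geq0$ an integer and $\lambda\in\C$. If $\xi$ is an exponential polynomial, so is the finite sum $\Omega[\xi]$.

\begin{theorem}\label{three}
	Let $\Sigma$ be any affine system on $G$, let $u$ be constant and let $g\in G$. Put $D=D_u$, $X=X_u$, $Y=g^{-1}F_u(g)$ and
	\[
		\xi(t)=e^{t\ad(X+Y)}\big(Y-e^{-t\ad X}e^{tD}Y\big).
	\]
	Then $\xi$ and $\Omega[\xi]$ are exponential polynomials with values in $\fn$ and, for all $t\in\R$,
	\begin{equation}\label{threeformula}
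		\phi_t(g,u)=g\exp\big(-\Omega[\xi](t)\big)\exp\big(t(X+Y)\big)\exp(-tX).
	\end{equation}
\end{theorem}
\begin{dem}
	We may assume $g=e$. The curve $c(t)=\phi_t(e,u)$ satisfies $c(t+s)=c(t)\varphi_t(c(s))$, so $c^{-1}\dot c=e^{tD}Y$. The curve $x(t)=\exp(t(X+Y))\exp(-tX)$ satisfies $x^{-1}\dot x=e^{t\ad X}Y$. For $k=xc^{-1}$ we get
	\[
		\dot kk^{-1}=\Ad(x)\big(e^{t\ad X}Y-e^{tD}Y\big)=\xi(t).
	\]
	This lies in $\fn$, because $e^{t\ad X}$ and $e^{tD}$ agree on $\fg/\fn$. Hence $k=\exp\Omega[\xi]$, and $c=k^{-1}x$ is (\ref{threeformula}).
\end{dem}

By concatenation, a control with $k$ constant pieces needs at most $3k$ exponentials. We now show that no factor of (\ref{threeformula}) can be saved in general.

\begin{theorem}\label{sharp}
	On $G=\R^2\rtimes\widetilde{Sl}(2;\R)$ there is an affine vector field whose integral curve through $e$ is not of the form $\exp Z_1(t)\exp Z_2(t)$ with $Z_1,Z_2\colon\R\to\fg$ exponential polynomials.
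\end{theorem}
\begin{dem}
	Let
	\[
		A=\begin{pmatrix}1&-2\\1&-1\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad e_1=\begin{pmatrix}1\\0\end{pmatrix},
	\]
	so that $A^2=-I$. Let $\varphi_t$ be conjugation by $\exp(-tB)$ composed with the dilation $e^{t/2}$ of $\R^2$, and let $Y=((A+\frac12I)e_1,A+B)$. The affine equation for $(v,\gamma)\in G$ is $\dot v=(A+\frac12I)(v+e_1)$, $\dot\gamma=A\gamma+\gamma B$. Its solution through $e$ is
	\[
		v(t)=(e^{t/2}e^{tA}-I)e_1,\qquad \gamma(t)=\exp(tA)\exp(tB).
	\]
	The image $\Gamma$ of $\gamma$ in $Sl(2;\R)$ has trace
	\begin{equation}\label{trace}
		\tr\Gamma(t)=(\cos t+\sin t)e^t+(\cos t-\sin t)e^{-t}.
	\end{equation}
	Suppose that a factorization exists, and write $Z_i=(w_i,P_i)$. Then $\Gamma=e^{P_1}e^{P_2}$. The entries of $\Gamma,P_1,P_2$ lie in a field $E=\C(t,e^{\lambda_1t},\ldots,e^{\lambda_kt})$, with the $\lambda_i$ linearly independent over $\mathbb Q$.

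	We first show that the eigenvalues of $P_1$ and $P_2$ are affine functions of $t$. By Ax's theorem \cite{Ax}, if analytic germs $f_1,\ldots,f_l$ are linearly independent over $\mathbb Q$ modulo constants, then the $f_i$ and $e^{f_i}$ generate a field of transcendence degree at least $l+1$ over $\C$. Applying it to $\lambda_1t,\ldots,\lambda_kt,p$, we see that $p$ is affine whenever $p$ and $e^p$ are both algebraic over $E$.

	If $P_1$ and $P_2$ commuted, this would apply to the eigenvalues $\pm p$ of $P_1+P_2$. Then $\tr\Gamma=2\cosh p$ with $p$ affine, contrary to (\ref{trace}). So they do not commute. Over the field of meromorphic functions, $e^{P_1}=\Gamma e^{-P_2}$ lies in the plane spanned by $I,P_1$ and in the plane spanned by $\Gamma,\Gamma P_2$. These planes differ, since otherwise $\Gamma$ and $\Gamma P_2$ would commute with $P_1$. They therefore meet in a line defined over $E$. As $\det e^{P_1}=1$, the entries of $e^{P_1}$ are algebraic over $E$, and so are those of $e^{P_2}$. This proves the claim on the eigenvalues.

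	The group $\widetilde{Sl}(2;\R)$ acts on the line of polar angles. In this action $\exp P$ moves points by at most $\pi$ if $\det P\leq0$, and by an amount within $\pi$ of $\sqrt{\det P}$ otherwise. Thus $\gamma(t)$ moves points by at least $|t|-2\pi$, and one of the functions $\det P_i$ is unbounded above. It must equal $(\alpha t+\beta)^2$ with $\alpha>0$ and $\beta$ real. At the times $t_k=(2\pi k-\beta)/\alpha$, $k\in\Z\setminus\{0\}$, we have $e^{P_i}=I$ and $\int_0^1e^{sP_i}ds=0$. Hence the other exponent, which we call $(w,P)$, satisfies
	\begin{equation}\label{times}
		\Gamma(t_k)=e^{P(t_k)},\qquad v(t_k)=\int_0^1e^{sP(t_k)}w(t_k)\,ds.
	\end{equation}

	Let $\pm(at+b)$ be the eigenvalues of $P$. Their square is real for real $t$. Compare the geometric sequences in $k$ on the two sides of $\tr\Gamma(t_k)=2\cosh(at_k+b)$. By (\ref{trace}), the left side is a nonzero combination of sequences whose ratios have modulus $e^{\pm2\pi/\alpha}$. So we may take $a=1$ and $b$ real, and then
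	\[
		\cos t_k+\sin t_k=e^{b},\qquad \cos t_k-\sin t_k=e^{-b}.
	\]
	Multiplying gives $\cos2t_k=1$. It follows that $t_k\in2\pi\Z$ and $b=0$. Now (\ref{times}) gives $P(t_k)=t_kB$ when $t_k\neq0$, and the first coordinate of $w(t_k)$ is
	\[
		\frac{t_k(e^{t_k/2}-1)}{e^{t_k}-1}=\frac{t_k}{e^{t_k/2}+1}.
	\]
	But this coordinate is a finite sum $\sum p_i(k)\rho_i^k$, with nonzero polynomials $p_i$ and distinct $\rho_i\ne0$. It tends to zero as $k\to+\infty$, so all $|\rho_i|<1$. It grows linearly as $k\to-\infty$, so all $|\rho_i|\geq1$. This is a contradiction.
\end{dem}

\begin{example}
	If the $D_j$ are inner, we can take $D=\ad X$, and then $\xi=0$. This recovers \cite[Theorem 3.1]{OSS} without commutativity. If $G$ is solvable, we can take $X=0$, and again two exponentials remain. If $G$ is nilpotent, we can apply (\ref{magnus}) directly to $c^{-1}$, and one remains. On a Heisenberg group, for instance,
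	\[
		\phi_t(g,u)=g\exp\Big(\int_0^te^{sD}Y\,ds+\frac12\int_0^t\!\int_0^{s}[e^{rD}Y,e^{sD}Y]\,dr\,ds\Big).
	\]
\end{example}

\section{Solvable Case}

In this section $u$ is any locally integrable control. We begin with a reduction that holds for every affine system. Let $a,b$ in $G$ and $\Phi$ in $Aut(\fg)$ be the solutions, starting at the identity, of the invariant systems
\begin{equation}\label{invariant}
	\dot a=(X_u+Y_u)a,\qquad \dot b=X_ub,\qquad \dot\Phi=D_u\Phi .
\end{equation}

\begin{proposition}\label{reduction}
	Put $x=ab^{-1}$ and
	\[
		\eta(t)=\sum_{j=0}^mu_j(t)\int_0^t\Ad(x^{-1})(D_j-\ad X_j)\big(X_u+Y_u-\Ad(x)X_u\big)\,ds .
	\]
	Then $\eta$ takes values in $\fn$, and $\phi_t(e,u)=a(t)b(t)^{-1}\exp\big(\Phi(t)\,\Omega[\Phi^{-1}\eta](t)\big)$.
\end{proposition}
\begin{dem}
	The first assertion follows from the choice of $X_j$. Define $\theta_j\colon G\to\fg$ by $\theta_j(g)=g^{-1}(\XC_j(g)-X_jg+gX_j)$. The vector field in parentheses is linear, with derivation $D_j-\ad X_j$. Hence $d(\theta_j)_e=D_j-\ad X_j$, and (\ref{leibniz}) gives $\theta_j(hg)=\Ad(g^{-1})\theta_j(h)+\theta_j(g)$. Consequently
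	\[
		\frac{d}{dt}\theta_j(x)=\Ad(x^{-1})(D_j-\ad X_j)(\dot xx^{-1}).
	\]
	Since $\dot x=(X_u+Y_u)x-xX_u$, we obtain $\eta=\sum u_j\theta_j(x)$, that is, $F_u(x)=\dot x+x\eta$.

	Let $n=\exp(\Phi\,\Omega[\Phi^{-1}\eta])$. We have $\XC_u(\exp Z)=d\exp_Z(D_uZ)$, and $\Phi(t)$ is an automorphism of $\fg$. Therefore $\dot n=\XC_u(n)+\eta n$. By (\ref{leibniz}),
	\[
		\frac{d}{dt}(xn)=(\dot x+x\eta)n+x\XC_u(n)=F_u(xn).
	\]
\end{dem}

The next statement is a form of the classical integration of solvable invariant systems.

\begin{proposition}\label{solvable}
	Suppose that $Z_0,\ldots,Z_m$ lie in a solvable subalgebra $\fs$ of the Lie algebra of a Lie group. Let $\fh$ be a Cartan subalgebra of $\fs$, and write $Z_j=H_j+M_j$ with $H_j\in\fh$ and $M_j\in[\fs,\fs]$. Then the solution of $\dot z=Z_uz$, $z(0)=e$, is $\exp\alpha\exp\beta$, where
	\[
		\alpha=\Omega[H_u],\qquad \beta=\Omega[e^{-\ad\alpha}M_u].
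	\]
\end{proposition}
\begin{dem}
	We have $\fs=\fh+[\fs,\fs]$, and both summands are nilpotent. So $\alpha$ and $\beta$ are defined, and $z=\exp\alpha\exp\beta$ satisfies $\dot zz^{-1}=H_u+e^{\ad\alpha}e^{-\ad\alpha}M_u=Z_u$.
\end{dem}

\begin{theorem}\label{five}
	Suppose that all vector fields of $\LC^\infty$ vanish at $g$. Then, for every locally integrable control and all $t\in\R$,
	\[
		\phi_t(g,u)=g\exp Z_1(t)\cdots\exp Z_5(t).
	\]
	The curves $Z_i$ are obtained from $u$ by a fixed finite sequence of sums, products, integrals and matrix exponentials. This applies to every $g$ if $\LC$ is solvable.
\end{theorem}
\begin{dem}
	Assume first that $\LC$ is solvable. After a left translation, $g=e$. Bracketing with $F_j$ acts on the left invariant vector fields as $-D_j$, and on the right invariant ones as $-(D_j+\ad Y_j)$. So each of the families $\{D_j\}$ and $\{D_j+\ad Y_j\}$ generates a solvable Lie algebra. On $\fg/\fn$ these families act as $\{\ad X_j\}$ and $\{\ad(X_j+Y_j)\}$. The kernel of the representation of $\fg$ on $\fg/\fn$ is solvable. Hence each of $\{X_j\}$ and $\{X_j+Y_j\}$ also generates a solvable Lie algebra.

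	Proposition \ref{solvable} thus applies to the three systems (\ref{invariant}). It gives $a=\exp\alpha_1\exp\beta_1$, $b=\exp\alpha_2\exp\beta_2$ and $\Phi=e^{\alpha_3}e^{\beta_3}$. By Proposition \ref{reduction},
	\[
		\phi_t(e,u)=\exp(\alpha_1)\exp(\beta_1)\exp(-\beta_2)\exp(-\alpha_2)\exp\big(\Phi\,\Omega[\Phi^{-1}\eta]\big).
	\]
	The matrix $\Ad(x)$ occurring in $\eta$ is a product of four matrix exponentials, so the exponents have the required form.

	In general, $\LC^\infty$ contains a Levi subalgebra of $\LC$. So we can write $F_j=F_j'+F_j''$, with $F_j'$ in the radical of $\LC$ and $F_j''\in\LC^\infty$. Since $\LC^\infty$ is an ideal, its zero set is preserved by the flows of $\LC$. This set is closed. Approximating $u$ in $L^1$ by step controls, we see that the trajectory through $g$ of the affine system with fields $F_j'$ stays in it. That trajectory is therefore $\phi_t(g,u)$, and the first case applies.
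\end{dem}

\section{Polynomial Controls and Quadratures}

An analytic function of $t$ is {\it Liouvillian} if, on some interval, it belongs to a field obtained from $\C(t)$ by successively adjoining finitely many algebraic functions, integrals and exponentials of integrals. We say that a curve in $G$ is {\it given by quadratures} if, on some open interval, it has the form
\[
	h\exp Z_1(t)\cdots\exp Z_k(t),
\]
where $h\in G$, $k$ is arbitrary and the coordinates of the $Z_i$ are Liouvillian. The exponential of a Liouvillian matrix is Liouvillian, as one sees by adjoining the eigenvalues and their exponentials. The same holds for the logarithm near $I$. So for a matrix group the definition just says that the entries of the curve are Liouvillian.

We first study linear equations. The degree of a rational function is that of its numerator minus that of its denominator, and the degree of a vector or matrix is the largest degree of its entries. Fix an integer $C\geq1$. Let $K$ be a field of characteristic zero and consider an operator $\nabla=d/dt-P(t)$ on $K(t)^l$. We call a vector $v$ {\it slow} if
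\[
	\sup_{k\geq0}\,(\deg\nabla^kv-Ck)<\infty .
\]
This does not depend on the basis of $K(t)^l$. By the Leibniz rule, the slow vectors form a $\nabla$-invariant subspace $S(\nabla)$ over $K(t)$. We call $\nabla$ slow if all vectors are slow.

For $K=\C$, a formal fundamental matrix of $y'=Py$ at infinity has exponential factors $e^{q_1},\ldots,e^{q_l}$, where the $q_i$ are polynomials in a fractional power of $t$ without constant term. The {\it slopes} are the numbers $\deg q_i$, taken to be $0$ if $q_i=0$. We use three standard facts. For the first two see \cite[II.1]{Deligne} and \cite[Chapter 3]{PS}. The third is the Euler--Poincar\'e formula on the affine line, see \cite[II.6]{Deligne} and \cite[Section 2.9]{Katz}.
\begin{description}
	\item{(S1)} The slopes of $\nabla$ are those of an invariant subspace together with those of the quotient.
	\item{(S2)} The following are equivalent: $\nabla$ is slow; all slopes are at most $C+1$; in some basis $\deg P\leq C$; any equivalent scalar equation $f^{(l)}=a_1f^{(l-1)}+\cdots+a_lf$ has $\deg a_i\leq Ci$ for all $i$.
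	\item{(S3)} If $P$ is polynomial, then on $\C[t]^l$ the number $\dim\ker\nabla-\dim\operatorname{coker}\nabla$ equals $l$ minus the sum of the slopes.
\end{description}
By (S1) and (S2), the quotient by $S(\nabla)$ has no nonzero slow vector.

Let $\UC_d$ be the space of controls in $\C[t]^m$ of degree at most $d$. A subset is {\it thin} if it lies in a countable union of proper algebraic subsets. The real points of a thin set have measure zero among the real controls. Given constant complex matrices $A_0,\ldots,A_m$, put
\[
	\nabla_u=\frac{d}{dt}-A_u,\qquad B_w=\sum_{j=1}^mw_jA_j,
\]
so that $A_{u+w}=A_u+B_w$.

\begin{proposition}\label{fast}
	Suppose that $A_0,\ldots,A_m$ act irreducibly on $\C^l$, with $l\geq2$. For all large $d$, the controls $u\in\UC_d$ such that $\nabla_u+r$ is slow for some $r\in\C[t]$ form a thin set.
\end{proposition}
\begin{dem}
	Adding scalars to the $A_j$ only changes $r$, so assume that they have trace zero. Suppose that $\nabla_u+r$ is slow. After a rational change of basis $T$, its matrix has degree at most $C$ and trace $-lr-(\det T)'/\det T$. Hence $\deg r\leq C$, and $\nabla_u$ is slow. For each integer $h$, the conditions $\deg\nabla_u^ke_i\leq Ck+h$, for all $k$ and all basis vectors $e_i$, are algebraic in $u$. It is thus enough to find one polynomial control for which $\nabla_u$ is not slow. Suppose that there is none.

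	Fix $w\in\C[t]^m$. On the ring $\C[t,t^{-1},\delta,z]$ consider the derivation with $t'=1$, $\delta'=0$ and $z'=\delta z/t$. Starting from a row $\ell_0\in\C[t]^l$, define
	\[
		\ell_{k+1}=\ell_k'+\ell_k(A_0+zB_w).
	\]
	Then $\deg_z\ell_k\leq k$. Let $M$ be the matrix with rows $\ell_0,\ldots,\ell_{l-1}$. At $z=0$, the row $\ell_k$ is $\ell_0^{(k)}$ plus terms involving lower derivatives. By prescribing the derivatives of $\ell_0$ at $t=1$, we can therefore arrange that $\det M\neq0$. Write $\ell_l=\sum_{i=1}^la_i\ell_{l-i}$, where each $a_i$ is a fraction with denominator $\det M$.

	For a large integer $d$, substitute $\delta=d$ and $z=t^d$. The $a_i$ become the coefficients of a scalar equation equivalent to the system with control $t^dw$. Each nonzero $a_i$ acquires degree $d\deg_za_i+O(1)$ in $t$. By (S2) this is at most $Ci$ for all large $d$. Hence $\deg_za_i\leq0$ for all $i$.

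	Now let $\delta$ be real and substitute $z=\lambda t^\delta$, with $\lambda\in\C$ and $t>0$. Denote by $V_{\lambda,\delta}(t,t_0)$ the transition matrix for the control $\lambda t^\delta w$. For all but finitely many $\delta$, there is a compact interval $J\subset(0,\infty)$ on which the leading coefficient of $\det M$ with respect to $z$ has no zero. On $J$, the functions $a_i$ and $1/\det M$ stay bounded as $|\lambda|\to\infty$. For a solution $y$, the vector $My$ solves the companion system of the scalar equation. Hence, for $t,t_0\in J$,
	\[
		V_{\lambda,\delta}(t,t_0)=M(t)^{-1}\,O(1)\,M(t_0)=O\big(|\lambda|^{l(l-1)}\big).
	\]
	This matrix is entire in $\lambda$, so its Taylor coefficient of order $N=l^2$ vanishes. That coefficient is analytic in $t,t_0>0$ and continuous in $\delta$. Thus the coefficient of $\lambda^N$ in $V_{\lambda,0}(2,1)$ is zero.

	The number $N$ does not depend on $w$. By density, the last conclusion holds for every $w\in L^1([1,2],\C^m)$. Let $w$ approach impulses of sizes $c_1,\ldots,c_N$ in the inputs $j_1,\ldots,j_N\geq1$, at times $1<\tau_1<\cdots<\tau_N<2$. The transition matrix converges, locally uniformly in $\lambda$, to
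	\[
		e^{(2-\tau_N)A_0}e^{\lambda c_NA_{j_N}}e^{(\tau_N-\tau_{N-1})A_0}\cdots e^{\lambda c_1A_{j_1}}e^{(\tau_1-1)A_0}.
	\]
	Taking the coefficient of $\lambda^Nc_1\cdots c_N$ and using analyticity in the $\tau_i$, we obtain
	\[
		A_{j_N}A_0^{k_{N-1}}A_{j_{N-1}}\cdots A_0^{k_1}A_{j_1}=0\qquad\mbox{for all }k_i\geq0 .
	\]
	By Burnside's theorem, $I,A_0,\ldots,A_m$ generate the full matrix algebra. We have shown that $A_1,\ldots,A_m$ generate a nilpotent ideal of it, so they are zero. But $A_0$ alone cannot act irreducibly when $l\geq2$.
\end{dem}

Now let $A_0,\ldots,A_m$ be arbitrary complex $n\times n$ matrices, and take $C=n^2$. An {\it exponential solution} of $y'=A_uy$ is a nonzero solution $e^{q(t)}v(t)$ with $q\in\C[t]$ and $v\in\C[t]^n$. Equivalently, $(\nabla_u+r)v=0$ with $r=q'$. Let $R(u)$ be the set of polynomials $r$ that occur in this way. It is finite, because exponential solutions with distinct $r$ are linearly independent. Put
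\[
	\nu(u)=\max_{r\in R(u)}\dim S(\nabla_u+r),
\]
and $\nu(u)=0$ if $R(u)$ is empty. For $r\in R(u)$ the space $S=S(\nabla_u+r)$ is nonzero, since it contains $v$.

For each $r\in R(u)$, choose a basis of the module $\C[t]^n$ that begins with a basis of its direct summand $S\cap\C[t]^n$. In this basis
\[
	\nabla_u=\frac d{dt}-\begin{pmatrix}P_1&P_2\\0&P_4\end{pmatrix},\qquad
	A_j=\begin{pmatrix}*&*\\ \beta^r_j&*\end{pmatrix}\quad(j\geq1),
\]
with polynomial blocks. Let $Q_r$ be the module of polynomial matrices of the size of $\beta_j^r$, which is zero if $S=\C(t)^n$. On rational matrices of that size define
\[
	\Theta_rf=f'-P_4f+fP_1 .
\]
We observe that
\begin{equation}\label{noslow}
	S(\Theta_r)=0 .
\end{equation}
Indeed, let $\nabla_1$ and $\nabla_4$ be the operators induced by $\nabla_u+r$ on $S$ and on the quotient. Then $\nabla_4(fx)=(\Theta_rf)x+f\nabla_1x$. If $f$ is slow, the Leibniz rule shows that $fx$ is a slow vector of the quotient for every $x\in S$. Hence $f=0$.

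\begin{proposition}\label{deformation}
	Let $u,w\in\C[t]^m$. For all $\varepsilon\in\C$ outside a countable set, $\nu(u+\varepsilon w)\leq\nu(u)$. If $\nu(u+\varepsilon w)=\nu(u)>0$ for such an $\varepsilon$, then there is $r\in R(u)$ with
	\[
		\sum_{j=1}^mw_j\beta_j^r\in\Theta_rQ_r .
	\]
\end{proposition}
\begin{dem}
	Let $k_0$ be the field generated by the entries of the $A_j$ and the coefficients of $u$ and $w$. Take $\varepsilon$ transcendental over $k_0$. We may assume $\nu(u+\varepsilon w)>0$. Choose $r_\varepsilon\in R(u+\varepsilon w)$ attaining the maximum, a nonzero polynomial vector $v_\varepsilon$ killed by $\nabla_{u+\varepsilon w}+r_\varepsilon$, and a basis of the slow vectors of this operator. Their coefficients lie in a finitely generated extension $k_1$ of $k_0(\varepsilon)$.

	The field of complex Puiseux series is algebraically closed and has infinite transcendence degree over $k_0$. So there is an embedding of $k_1$ into $K=\C((s))$ that fixes $k_0$ and sends $\varepsilon$ to $s^p$, for some $p\geq1$. Applied to coefficients, it preserves derivatives in $t$, degrees in $t$ and linear independence. Let $\hat r$ and $\hat v$ be the images of $r_\varepsilon$ and $v_\varepsilon$, and put
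	\[
		\hat\nabla=\nabla_u-s^pB_w+\hat r,\qquad \hat S=S(\hat\nabla)\subset K(t)^n .
	\]
	Then $\hat\nabla\hat v=0$ and $\dim\hat S\geq\nu(u+\varepsilon w)$.

	Let $\OC\subset K(t)$ be the localization of $\C[[s]][t]$ at the prime ideal $(s)$. It is a discrete valuation ring, stable under $d/dt$, with residue field $\C(t)$. Multiply $\hat v$ by a power of $s$ so that it lies in $\C[[s]][t]^n$ and has nonzero reduction modulo $s$. The equation $\hat r\hat v=-(\nabla_u-s^pB_w)\hat v$ shows that $\hat r\in\C[[s]][t]$. It also shows that the reduction $r$ of $\hat r$ belongs to $R(u)$.

	The module $\hat S\cap\OC^n$ is a direct summand of $\OC^n$, so its reduction has dimension $\dim\hat S$. Each of its elements, multiplied by a suitable unit of $\OC$, lies in $\C[[s]][t]^n$. This last module is stable under $\hat\nabla$, and on it reduction does not increase degrees. Therefore the reduction of $\hat S\cap\OC^n$ lies in $S(\nabla_u+r)$, and
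	\[
		\nu(u+\varepsilon w)\leq\dim\hat S\leq\dim S(\nabla_u+r)\leq\nu(u).
	\]

	Suppose that equality holds. Then the reduction is all of $S(\nabla_u+r)$. In the basis chosen for $r$, the space $\hat S$ is therefore the graph of a matrix $f$ with entries in $s\OC$. The invariance of this graph under $\hat\nabla$ is a Riccati equation, which gives
	\[
		\Theta_rf+fP_2f\equiv s^p\sum_{j=1}^mw_j\beta_j^r\pmod{s^{p+1}} .
	\]
	If $f$ had valuation $i<p$, the reduction of $s^{-i}f$ would be a nonzero element of $\ker\Theta_r$, contrary to (\ref{noslow}). So $s^{-p}f$ has a reduction $f_0$, and $\Theta_rf_0=\sum w_j\beta_j^r$. The operator $\Theta_r$ raises the order of any finite pole, while the right side is polynomial. Hence $f_0\in Q_r$.
\end{dem}

A common eigenvector of the $A_j$ gives an exponential solution for every polynomial control. The key step is the converse.

\begin{theorem}\label{eigenvector}
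	Suppose that the complex matrices $A_0,\ldots,A_m$ have no common eigenvector. For all large $d$, the controls $u\in\UC_d$ for which $y'=A_uy$ has an exponential solution form a thin set. Outside this set the equation has no nonzero Liouvillian solution.
\end{theorem}
\begin{dem}
	An exponential solution exists if and only if $v\wedge\nabla_uv=0$ for some nonzero $v\in\C[t]^n$. Indeed, after dividing such a $v$ by the greatest common divisor of its entries, $\nabla_uv$ is a polynomial multiple of $v$. If we bound $\deg v$, then $v$ ranges over a projective space, and the condition defines an algebraic set of controls. For the first assertion it is thus enough to find one polynomial control with $R(u)$ empty. Suppose, on the contrary, that $\nu\geq1$ everywhere.

	Fix a composition series $0=W_0\subset\cdots\subset W_h=\C^n$ for the $A_j$. Call $u$ {\it good} if no operator $\nabla_u+r$, $r\in\C[t]$, is slow on a composition factor of dimension at least two. By Proposition \ref{fast}, for large $d$ the controls in $\UC_d$ that are not good lie in a countable union of proper algebraic sets. Take $u^{1}$ minimizing $\nu$ over all polynomial controls, take $d\geq\deg u^1$, and take $u^{2}\in\UC_d$ outside that union. On the line through $u^1$ and $u^2$, all but countably many points are good and, by Proposition \ref{deformation}, minimize $\nu$. Fix one of them, $u$.

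	By minimality, the second part of Proposition \ref{deformation} applies to every $w$. So $\C[t]^m$ is the union of the finitely many complex subspaces
	\[
		\Big\{w\ :\ \sum_jw_j\beta_j^r\in\Theta_rQ_r\Big\},\qquad r\in R(u).
	\]
	One of them must be the whole space. Fix the corresponding $r$ and drop it from the notation. Then every $\beta_j$ belongs to the $\C[t]$-module
	\[
		Q'=\{f\in Q\ :\ t^kf\in\Theta Q\ \mbox{ for all }k\geq0\}.
	\]
	The identity $t^k\Theta f=\Theta(t^kf)-kt^{k-1}f$ shows that $\Theta Q'\subset Q'$. Conversely, if $f\in Q'$, write $f=\Theta f_1$ with $f_1\in Q$. Then
	\[
		(k+1)t^kf_1=\Theta(t^{k+1}f_1)-t^{k+1}f\in\Theta Q,
	\]
	so $f_1\in Q'$. Thus $\Theta$ is surjective on $Q'$, which is a free module of rank at most $n^2$. By (S3), the slopes of $\Theta$ on $Q'$ have sum at most $n^2=C$. By (S2), the elements of $Q'$ are slow, and (\ref{noslow}) gives $Q'=0$. Hence all $\beta_j$ vanish. In other words, $S=S(\nabla_u+r)$ is invariant under $A_1,\ldots,A_m$.

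	Let $L$ be the Lie algebra generated by $A_0,\ldots,A_m$. The space $S$ is now also invariant under $d/dt-A_0$. Taking commutators, it is invariant under all $(\ad A_0)^kA_j$ with $j\geq1$. These generate an ideal of $L$ of codimension at most one, so $S$ is invariant under $[L,L]$.

	Let $i$ be the least index for which $S'=S\cap(W_i\otimes\C(t))$ is nonzero. Then $S'$ embeds into $(W_i/W_{i-1})\otimes\C(t)$. An irreducible Lie algebra of complex matrices lies in the sum of its derived algebra and the scalars. So $[L,L]$ acts irreducibly on $W_i/W_{i-1}$, and by Burnside's theorem the embedding is onto. Hence $\nabla_u+r$ is slow on this factor. Since $u$ is good, the factor has dimension one. Therefore $[L,L]$ annihilates it, and so annihilates $S'$. The common kernel of $[L,L]$ in $\C^n$ is then nonzero. The $A_j$ preserve this kernel and commute on it, so they have a common eigenvector. This contradiction proves the first assertion.

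	Finally, if a scalar linear equation over $\C(t)$ has a nonzero Liouvillian solution, then its Picard--Vessiot field contains a nonzero solution $f$ with $f'/f$ algebraic \cite[Proposition 1.45]{PS}. Apply this to a scalar equation equivalent to $y'=A_uy$. The solutions of the system are entire, so $f'/f$ is meromorphic on $\C$, and hence rational. The corresponding solution of the system is $y=f_1v$, where $f_1'/f_1$ is rational and $v$ is a polynomial vector without zeros. As $y$ is entire and never vanishes, $f_1'/f_1$ is a polynomial. So $y$ is an exponential solution.
\end{dem}

We return to affine systems and prove the main result.

\begin{theorem}\label{main}
	Let $\Sigma$ be any affine system on $G$. There are an integer $d_0$ and, for each $d\geq d_0$, a thin set $\EC_d\subset\UC_d$, such that for every $g\in G$ the following are equivalent:
	\begin{itemize}
		\item[(i)] all vector fields of $\LC^\infty$ vanish at $g$;
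		\item[(ii)] $\phi_t(g,u)$ is given by quadratures for every real polynomial control $u$;
		\item[(iii)] $\phi_t(g,u)$ is given by quadratures for some $d\geq d_0$ and some real $u\in\UC_d\setminus\EC_d$.
	\end{itemize}
	When they hold, Theorem \ref{five} gives $\phi_t(g,u)$ for every locally integrable control.
\end{theorem}
\begin{dem}
	Theorem \ref{five} shows that (i) implies (ii), and (ii) implies (iii) for any choice of thin sets. We construct sets $\EC_d$ for which (iii) implies (i).

	By Ado's theorem, $\fg\rtimes Der(\fg)$ has a faithful representation $\pi$ on a finite dimensional real space $V$. Its restriction to $\fg$ integrates to a homomorphism $\Pi\colon\tilde G\to Gl(V)$ of the universal cover, and $\Pi$ is an immersion. The lift of the flow $\varphi^j_t$ of $\XC_j$ satisfies
	\[
		\Pi(\varphi_t^j(x))=e^{t\pi(D_j)}\Pi(x)e^{-t\pi(D_j)},
	\]
	because both sides are homomorphisms in $x$ with the same differential. So the lift of $F_j$ is $\Pi$-related to the linear vector field
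	\[
		A_jy=\big(\pi(Y_j)+\pi(D_j)\big)y-y\,\pi(D_j)
	\]
	on $W=End(V)\otimes\C$. Let $\fp$ be the last term of the derived series of the Lie algebra generated by the $A_j$. Its common kernel $W^{\fp}$ is invariant under the $A_j$. Iterated brackets of the $F_j$ are related, up to sign, to the same brackets of the $A_j$. As $\Pi$ is an immersion, (i) holds if and only if $\Pi(\tilde g)\in W^{\fp}$ for a lift $\tilde g$ of $g$.

	The $A_j$ have no common eigenvector in $W/W^{\fp}$. Indeed, a representative $y$ of such a vector would satisfy $\fp y\subset W^{\fp}$, and then $\fp y=[\fp,\fp]y=0$. Let $d_0$ and $\EC_d$ be given by Theorem \ref{eigenvector} for $W/W^{\fp}$, with $\EC_d$ empty if this space is zero.

	Assume (iii), and lift the trajectory to a curve $x(t)$ in $\tilde G$ starting at $\tilde g$. By uniqueness of lifts, on some interval $\Pi(x(t))$ is a constant matrix times $e^{\pi(Z_1(t))}\cdots e^{\pi(Z_k(t))}$, with Liouvillian $Z_i$. So its image in $W/W^{\fp}$ is a Liouvillian solution of $y'=A_uy$. By Theorem \ref{eigenvector} this solution is zero. Hence $\Pi(\tilde g)\in W^{\fp}$, which is (i).
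\end{dem}

Theorem \ref{eigenvector} also determines the Galois group in the semisimple case.

\begin{corollary}\label{galois}
	Let $H\subset Gl(n;\C)$ be a connected semisimple algebraic group, and let $A_0,\ldots,A_m$ be any generators of its Lie algebra $\fh$. For all large $d$ and all $u\in\UC_d$ outside a thin set, the differential Galois group of $y'=A_uy$ over $\C(t)$ is $H$.
\end{corollary}
\begin{dem}
	The fundamental matrix that equals $I$ at $t=0$ takes values in $H$, so the Galois group $H_u$ lies in $H$. It is connected, because algebraic functions that are meromorphic on $\C$ are rational. Let $W$ be the sum of the nontrivial irreducible submodules of the exterior algebra of $\fh$. An $H_u$-invariant line in $W$ gives a solution that is a scalar multiple of a rational vector, hence an exponential solution. By Theorem \ref{eigenvector}, there is no such line for $u$ outside a thin set. Then the top exterior power of the Lie algebra $\fh_u$ of $H_u$ projects to zero in $W$. So it is fixed by $H$, and $\fh_u$ is an ideal. The complementary ideal lies in $W$ and is fixed pointwise by $H_u$, so it is zero.
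\end{dem}

We close by showing that $d_0$ cannot be chosen independently of the system, even when the linear vector fields commute.

\begin{example}\label{degree}
	Given $d\geq0$, let $n=2d+4$, and let $E_{i,j}$ be the $n\times n$ matrix units. Put $A=\sum_iE_{i+1,i}$ and $M_k=(\ad A)^kE_{1,n}$. On $Sl(n;\R)$ consider the invariant system
	\[
		\dot g=(A+uM_{d+1})g .
	\]
	The matrix $M_k$ is supported on the diagonal $j-i=n-1-k$. So $M_kM_l=0$ for $k,l\leq d+1$. Let $u$ be a polynomial of degree at most $d$, and put $N(t)=-\sum_{i=0}^du^{(i)}(t)M_{d-i}$. Then $\dot N+[N,A]=uM_{d+1}$, and $N$ commutes with $\dot N$ and with $[N,A]$. Hence
	\[
		\phi_t(g,u)=e^{N(t)}e^{tA}e^{-N(0)}g,
	\]
	which is given by quadratures. On the other hand, the derived algebra of the Lie algebra generated by $A$ and $M_{d+1}$ contains
	\[
		M_{n-1}=\sum_{i=0}^{n-1}(-1)^{n-1-i}\binom{n-1}{i}E_{i+1,i+1},
	\]
	which is not nilpotent. By Lie's theorem, $\LC$ is not solvable. Nonzero invariant fields have no zeros, so condition (i) of Theorem \ref{main} fails at every point. Therefore $d_0>d$ for this system.
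\end{example}

\renewcommand{\refname}{Bibliography}
\begin{thebibliography}{99}

\bibitem{Ax} J. Ax, On Schanuel's conjectures, {\it Ann. of Math.} 93 (1971), 252--268.

\bibitem{ADF} V. Ayala, A. Da Silva and M. Ferreira, Affine and bilinear systems on Lie groups, arXiv:1803.02841 (2018).

\bibitem{CM} F. Cardetti and D. Mittenhuber, Local controllability for linear control systems on Lie groups, {\it J. Dyn. Control Syst.} 11 (2005), 353--373.

\bibitem{CCR} J. F. Cari\~nena, J. Clemente-Gallardo and A. Ramos, Motion on Lie groups and its applications in control theory, arXiv:math-ph/0307001 (2003).

\bibitem{Deligne} P. Deligne, {\it \'Equations diff\'erentielles \`a points singuliers r\'eguliers}, Lecture Notes in Math. 163, Springer, 1970.

\bibitem{Jacobson} N. Jacobson, {\it Lie Algebras}, Interscience, 1962.

\bibitem{Katz} N. M. Katz, {\it Exponential Sums and Differential Equations}, Ann. of Math. Studies 124, Princeton University Press, 1990.

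\bibitem{Krener} A. J. Krener, A decomposition theory for differentiable systems, {\it SIAM J. Control Optim.} 15 (1977), 813--829.

\bibitem{Magnus} W. Magnus, On the exponential solution of differential equations for a linear operator, {\it Comm. Pure Appl. Math.} 7 (1954), 649--673.

\bibitem{MS} C. Mitschi and M. F. Singer, Connected linear groups as differential Galois groups, {\it J. Algebra} 184 (1996), 333--361.

\bibitem{OSS1} J. P. L. de Oliveira, A. J. Santana and S. N. Stelmastchuk, Solution curve for linear control systems on Lie groups, arXiv:1911.10294 (2019).

\bibitem{OSS} J. P. L. de Oliveira, A. J. Santana and S. N. Stelmastchuk, The general solution for affine control systems on Lie groups, arXiv:2003.12486 (2020).

\bibitem{PS} M. van der Put and M. F. Singer, {\it Galois Theory of Linear Differential Equations}, Grundlehren Math. Wiss. 328, Springer, 2003.

\bibitem{Singer} M. F. Singer, Moduli of linear differential equations on the Riemann sphere with fixed Galois groups, {\it Pacific J. Math.} 160 (1993), 343--395.

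\bibitem{Strichartz} R. S. Strichartz, The Campbell--Baker--Hausdorff--Dynkin formula and solutions of differential equations, {\it J. Funct. Anal.} 72 (1987), 320--345.

\bibitem{WN} J. Wei and E. Norman, On global representations of the solutions of linear differential equations as a product of exponentials, {\it Proc. Amer. Math. Soc.} 15 (1964), 327--334.

\end{thebibliography}

\end{document}
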